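\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Learning Mixed Unitary Channels at the Classical Rate:\\ A Sharp Rank Threshold for Generic Unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed unitary channel applies one of $r$ known $d$-dimensional unitaries with unknown probabilities. A learner who is told which unitary acted needs $(1-1/r+o(1))/\varepsilon^2$ samples to reach mean-square error $\varepsilon^2$. We prove that for $d\ge3$ and almost every fixed family of unitaries, a learner who is not told, but has unrestricted ancilla and concatenation, attains the same constant as $\varepsilon\to0$ if and only if $r\le d$. The unitaries may be arbitrarily close to each other: our protocol counts how often each occurred, with an error independent of the number of uses, and does not need to identify any of them. We also show that an ancilla of dimension $2r$ always achieves the optimal constant up to a factor $O(r^3)$. For even $r\ge4$ and every $d\ge r$ divisible by $r/2$, there are families on which every ancilla of dimension below $r/2$ loses an arbitrarily large factor.
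\end{abstract}

\tableofcontents

\section{Introduction}

Many kinds of quantum noise are classical randomness acting on a quantum system. The environment draws a label, applies the corresponding operation, and keeps the label. Learning the distribution of the labels is at least as hard as it would be if they were visible. We ask when hiding them costs nothing, and how much ancilla the learner needs.

We work with the \emph{mixed unitary channel}
\begin{equation}
\Lambda_p(\cdot)=\sum_{a=1}^r p_a\,U_a(\cdot)U_a^\dagger ,
\end{equation}
where $U=(U_1,\dots,U_r)$ is a known family of unitaries on $\CC^d$ and $p$ is to be estimated. The number $r$ is called the rank. Tu and Jiang~\cite{tu} studied this task as a generalization of Pauli channel learning~\cite{chen,kwon}. For non-adaptive protocols with a $D$-dimensional ancilla and $k$ concatenated uses per measurement, they give the lower bound $\Omega(r/(kdD\varepsilon^2))$. For $r=d^2$ Haar-random unitaries in high dimension, they give the upper bound $6.25/\varepsilon^2$, using a measurement that usually identifies the label.

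They draw two lessons from these bounds. The first is that information is lost because the label cannot be identified. The second is that an ancilla is needed only when $r>d$, the relevant number of qubits being $\log_2(r/d)$. Their theorems do not decide whether these lessons apply to an arbitrary family. We show that neither does, and we find the thresholds that replace them.

Let $\kappa_D(U)$ be the coefficient of $1/\varepsilon^2$ in the sample complexity as $\varepsilon\to0$ with $U$ fixed, optimized over all adaptive protocols with ancilla dimension $D$. Visible labels give the coefficient $1-1/r$, which we call the \emph{classical rate}. Our results are as follows.

\begin{enumerate}
\item \emph{Counting without identifying} (Theorem~\ref{th:count}). If $\Id$ and the products $U_a^\dagger U_b$ with $a\ne b$ are linearly independent, then $\kappa_\infty(U)=1-1/r$. The protocol returns the histogram of the hidden labels with a mean-square error that depends on $U$ but not on the number of uses.
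\item \emph{A sharp threshold} (Theorem~\ref{th:threshold}). For $d\ge3$ and almost every $U$, we have $\kappa_\infty(U)=1-1/r$ if $r\le d$, and $\kappa_\infty(U)>1-1/r$ if $r>d$. When $r\ge d+2$, the coefficient exceeds any given bound on an open set of families.
\item \emph{The ancilla} (Theorems~\ref{th:enough} and~\ref{th:needed}). Every family satisfies $\kappa_{2r}\le1024\,r^3\kappa_\infty$. For even $r\ge4$ and every $d\ge r$ divisible by $r/2$, there are families with $\kappa_{r/2}$ below an absolute constant and $\kappa_{r/2-1}$ arbitrarily large.
\end{enumerate}

To see what the first two results say, suppose that $\|U_a-\Id\|<\delta$ for all $a$. A single use then reveals a uniformly random label with probability at most $1/r+\delta$. Yet for $d\ge3$ and $r\le d$, almost every such family is asymptotically as easy to learn as a classical die, however small $\delta$ is. The third result shows that the worst-case ancilla needed for an overhead bounded in terms of $r$ is $\log_2 r+O(1)$ qubits, even when $d$ is much larger than $r$.

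Our methods come from quantum metrology. The comparison with visible labels is the classical simulation bound~\cite{matsumoto,dkg}. The closest earlier result is due to Zhou and Jiang~\cite{zj}, who determined the asymptotic Fisher information of any one-parameter channel and attained it by error correction. For independent products, their formula gives the classical Fisher information along any single direction in the interior of the simplex. This does not settle joint estimation, since optimal probes for different parameters can be incompatible~\cite{albarelli}. Our code treats all $r-1$ parameters together, is exact, and needs no preliminary estimate of $p$. General frameworks for adaptive multiparameter estimation appear in~\cite{albarelli,hayashi,tanggara}; we are not aware of an earlier derivation of the threshold $r=d$. The span of the products $U_a^\dagger U_b$ is the operator system of the channel, which Girard et al.~\cite{girard} used to study mixed unitary decompositions.

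Concerning the ancilla, Naikoo~\cite{naikoo} studies how the channel Fisher information depends on the rank of the input state. Zhou~\cite{zhou} proves limits for qubit channels under restricted controls without mid-circuit measurements, and asks how the Fisher information varies with the size of the ancilla. Our lower bounds allow arbitrary controls, measurements and feedback.

After fixing notation, we prove a lower bound that applies to every family. We then construct the counting protocol, locate the threshold, and study the ancilla dimension.

\section{Notation}

\begin{itemize}
\item $d$, $D$: dimensions of the system and the ancilla. We write $U_a$ for $U_a\otimes\Id$.
\item $r\ge2$: the number of unitaries. $N$: the number of channel uses.
\item $u=(1/r,\dots,1/r)$: the uniform distribution. $e_1,\dots,e_r$: the standard basis of $\mathbb R^r$.
\item $T=\{v\in\mathbb R^r:\sum_av_a=0\}$: the tangent space of the simplex. $\partial_v$: the derivative in $p$ along $v$.
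\item $G_{ab}(X)=\Tr(XU_a^\dagger U_b)$. If $\psi$ has reduced state $\rho$ on the system, then $G(\rho)$ is the Gram matrix of the vectors $U_a\psi$.
\item $\|\cdot\|$: Euclidean norm of a vector or operator norm of a matrix. $\|\cdot\|_1$: trace norm.
\end{itemize}
``Almost every'' refers to the Haar measure on $\mathrm U(d)^r$.

\section{Main Results}

\subsection{Definition of the Learning Cost}

A protocol with ancilla dimension $D$ holds a state on $\CC^d\otimes\CC^D$ and an unlimited classical record. It applies $\Lambda_p$ to the first factor $N$ times. Before, between and after these uses, it may apply any quantum instrument on $\CC^d\otimes\CC^D$ with finitely many outcomes, chosen according to the record. It then computes an estimate $\hat p$ from the record. Thus $D$ counts the quantum memory that is kept while the channel acts. This model contains the independent one-measurement-per-state (IOMS) protocols of~\cite{tu}, which repeat a fixed circuit and measure once at its end.

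\begin{definition}
The learning cost of $U$ with ancilla dimension $D$ is
\begin{equation}
\kappa_D(U)=\limsup_{N\to\infty}\;N\inf_{\mathrm{protocols}}\,\sup_p\,\EE_p\|\hat p-p\|^2 .
\end{equation}
For $D=\infty$, the infimum is over protocols with any finite ancilla dimension.
\end{definition}

Our lower bounds also hold with $\liminf$ in place of $\limsup$.

\subsection{Sample Complexity Lower Bound}

We bound the amount by which one use of the channel can increase the Fisher information. This is an amortization argument, as in~\cite{kw}. We arrange it so that it retains the ancilla dimension and uses the same probe state for all directions.

For a unit vector $\psi\in\CC^d\otimes\CC^D$ and a Hermitian operator $L$ on this space, put $L_a=U_a^\dagger LU_a$ and $\bar L=\frac1r\sum_aL_a$. Define
\begin{equation}
\Delta_a=(L_a-\bar L)\psi,\qquad \ell_a=\langle\psi|\Delta_a\rangle,\qquad \Gamma=\frac1r\sum_a\|\Delta_a\|^2 .
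\end{equation}
The vector $\ell$ is real and lies in $T$. For $v\in T$, let $g(v;\psi)=\sup_L\,(2v\cdot\ell-\Gamma)$. Completing the square gives
\begin{equation}\label{eq:square}
2v\cdot\ell-\Gamma=r\|v\|^2-\frac1r\sum_a\|\Delta_a-rv_a\psi\|^2 .
\end{equation}
The first term on the right is the Fisher information of one visible label at $p=u$.

\begin{lemma}\label{lm:lower}
Let $v_1,\dots,v_s\in T$ be nonzero with $\sum_jv_jv_j^\top\le\Id$. Let $\gamma=\sup_\psi\sum_jg(v_j;\psi)$, where $\psi$ ranges over unit vectors with ancilla dimension $D$ (any finite dimension if $D=\infty$). Then
\begin{equation}
\kappa_D(U)\ge\frac{1}{\gamma}\Big(\sum_j\|v_j\|^2\Big)^2 ,
\end{equation}
where $1/0=\infty$.
\end{lemma}

\begin{proof}
The quantum Fisher information of a family of states $\sigma=\sigma_p$ along $v$ is
\begin{equation}
F(\sigma;v)=\sup_{L=L^\dagger}\big[2\Tr(L\,\partial_v\sigma)-\Tr(\sigma L^2)\big].
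\end{equation}
It does not increase under channels that are independent of $p$, and for classical states it is the classical Fisher information.

Fix $0<\lambda<1$ and suppose that $p_a\ge\lambda/r$ for all $a$. Let $\sigma$ be the joint state of record, system and ancilla just before a use of the channel. Both $\sigma$ and $\Lambda_p(\sigma)$ are block diagonal in the record, so the supremum may be restricted to block diagonal $L$. With $\bar L_p=\sum_ap_aL_a$, we have
\begin{equation}\label{eq:step}
\begin{split}
2\Tr\big(L\,\partial_v[\Lambda_p(\sigma)]\big)-\Tr\big(\Lambda_p(\sigma)L^2\big)
&=2\Tr(\bar L_p\,\partial_v\sigma)-\Tr(\sigma\bar L_p^2)\\
&\quad+\Tr\Big(\sigma\Big[2\sum_av_aL_a-\sum_ap_a(L_a-\bar L_p)^2\Big]\Big).
\end{split}
\end{equation}
The first line on the right is at most $F(\sigma;v)$. For the second, write $\sigma$ as a mixture of states $|x\rangle\langle x|\otimes|\psi\rangle\langle\psi|$, where $x$ is a value of the record. Within the block $x$,
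\begin{equation}
\sum_ap_a\|(L_a-\bar L_p)\psi\|^2\ge\frac\lambda r\sum_a\|L_a\psi-\bar L_p\psi\|^2\ge\lambda\Gamma ,
\end{equation}
since the average of a set of vectors minimizes the sum of squared distances to them. Each term of the mixture therefore contributes at most $\sup_L(2v\cdot\ell-\lambda\Gamma)=g(v;\psi)/\lambda$. The mixture does not depend on $v$, so one use increases $\sum_jF(\sigma;v_j)$ by at most $\gamma/\lambda$. Hence the Fisher information matrix $I(p)$ of the final record satisfies $\sum_jv_j^\top I(p)v_j\le N\gamma/\lambda$.

We finish with the van Trees argument~\cite{gill}. Take a prior density $\pi$ on the simplex that is the square of a smooth function supported in $\{p:\min_ap_a\ge\lambda/r\}$. Let $P_p$ be the law of the record, and let $S_j=\partial_{v_j}\log(\pi(p)P_p(x))$. Integration by parts gives $\EE[\,v_j\cdot(\hat p-p)\,S_j]=\|v_j\|^2$. Summing over $j$ and applying Cauchy--Schwarz,
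\begin{equation}
\Big(\sum_j\|v_j\|^2\Big)^2\le\EE\|\hat p-p\|^2\;\Big(\frac{N\gamma}\lambda+\sum_j\EE_\pi(\partial_{v_j}\log\pi)^2\Big).
\end{equation}
The last sum is finite and independent of the protocol. Let $N\to\infty$ and then $\lambda\to1$.
\end{proof}

We use two cases. First, take $v_c=e_c-u$ for $c=1,\dots,r$. Then $\sum_cv_cv_c^\top$ is the projector onto $T$, and Eq.~\ref{eq:square} gives $\gamma\le r(r-1)$. Hence every family satisfies
\begin{equation}\label{eq:classical}
\kappa_\infty(U)\ge\frac{(r-1)^2}{\gamma}\ge1-\frac1r .
\end{equation}
Second, take the single direction $v/\|v\|$ for a nonzero $v\in T$. This gives
\begin{equation}\label{eq:single}
|v\cdot\ell|\le\beta\sqrt\Gamma\ \text{ for all }\psi,L\quad\Longrightarrow\quad\kappa_D(U)\ge\|v\|^2/\beta^2 .
\end{equation}

The next lemma shows how linear relations among the products $U_a^\dagger U_b$ constrain the vectors $\Delta_a$.

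\begin{lemma}\label{lm:C}
Let $\phi=\bar L\psi$ and $C=\Tr_{\mathrm{anc}}(|\phi\rangle\langle\psi|-|\psi\rangle\langle\phi|)$. Then $\Tr C=0$ and
\begin{equation}\label{eq:C}
G_{ab}(C)=\langle\Delta_a|U_a^\dagger U_b|\psi\rangle-\langle\psi|U_a^\dagger U_b|\Delta_b\rangle .
\end{equation}
In particular, with $E=U_a^\dagger U_b-\Id$,
\begin{equation}\label{eq:twin}
|G_{ab}(C)|\le2\sqrt{r\Gamma},\qquad|\ell_a-\ell_b|\le|\Tr(CE)|+2\|E\|\sqrt{r\Gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The trace vanishes because $\langle\psi|\phi\rangle$ is real. From $L_aU_a^\dagger U_b=U_a^\dagger U_bL_b$ we get
$\langle\phi+\Delta_a|U_a^\dagger U_b|\psi\rangle=\langle\psi|U_a^\dagger U_b|\phi+\Delta_b\rangle$, which rearranges to Eq.~\ref{eq:C}. The first inequality follows from $\|\Delta_a\|\le\sqrt{r\Gamma}$. For the second, substitute $U_a^\dagger U_b=\Id+E$ into Eq.~\ref{eq:C} to obtain
$\Tr(CE)=\ell_a-\ell_b+\langle\Delta_a|E|\psi\rangle-\langle\psi|E|\Delta_b\rangle$.
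\end{proof}

\subsection{Learning at the Classical Rate}

We now give a condition under which Eq.~\ref{eq:classical} is an equality.

\begin{definition}
The family $U$ has \emph{independent products} if $\Id$ and the $r(r-1)$ matrices $U_a^\dagger U_b$, $a\ne b$, are linearly independent over $\CC$.
\end{definition}

This requires $r^2-r+1\le d^2$, that is, $r\le d$. Under this condition the learner can vary the off-diagonal entries of the Gram matrix freely, within a small range, by changing the probe. We use this freedom to attach a small phase of our choice to each label.

\begin{lemma}\label{lm:code}
Let $U$ have independent products, and let $\Omega\in\CC^d\otimes\CC^d$ be maximally entangled. There is $\eta=\eta(U)\in(0,1]$ such that for every $\varphi\in[-\eta,\eta]^r$ there are a unit vector $\psi_\varphi$ and a unitary $R_\varphi$ on $\CC^d\otimes\CC^d$ with
\begin{equation}\label{eq:code}
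R_\varphi U_a\psi_\varphi=e^{i\varphi_a}U_a\Omega\qquad\text{for all }a.
\end{equation}
\end{lemma}

\begin{proof}
By independence, for $a<b$ there is a traceless matrix $Q_{ab}$ such that $G(Q_{ab})$ has a $1$ in position $(a,b)$ and zeros elsewhere. Then $Q_{ba}:=Q_{ab}^\dagger$ has the same property for position $(b,a)$. Let $G^0=G(\Id/d)$, and set
\begin{equation}
\rho_\varphi=\frac{\Id}d+\sum_{a\ne b}\big(e^{i(\varphi_b-\varphi_a)}-1\big)G^0_{ab}\,Q_{ab},\qquad
\frac1\eta=\max\Big\{1,\;2d\sum_{a\ne b}|G^0_{ab}|\,\|Q_{ab}\|\Big\}.
\end{equation}
The matrix $\rho_\varphi$ is Hermitian, has trace one, and satisfies $\|\rho_\varphi-\Id/d\|\le1/d$. It is therefore a state. Let $\psi_\varphi$ be a purification. Since $G_{ab}(\rho_\varphi)=e^{i(\varphi_b-\varphi_a)}G^0_{ab}$, the vectors $U_a\psi_\varphi$ have the same Gram matrix as the vectors $e^{i\varphi_a}U_a\Omega$. Hence some unitary maps the first list to the second.
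\end{proof}

The vector $U_a\Omega$ in Eq.~\ref{eq:code} does not depend on $\varphi$. If we hold $\varphi$ in superposition, we can discard this vector without loss of coherence, and the phases from successive uses add up. We read them by phase estimation with the sine window of~\cite{buzek}.

\begin{algorithm}[H]
\caption{Counting estimator for a family with independent products}
\label{alg:count}
\begin{algorithmic}[1]
\Require The family $U$, the number of uses $N$, and a divisor $k$ of $N$.
\Ensure Estimate $\hat p\in\mathbb R^r$.
\State Choose an odd integer $M\ge784\sqrt r\,N/\eta^2$, and set $J=\lfloor\eta M/(2\pi)\rfloor$.
\State Define $|w\rangle=\sum_{|j|<M/2}w_j|j\rangle$, where $w_j=J^{-1/2}\cos(\pi j/(2J))$ for $|j|\le J$ and $w_j=0$ otherwise.
\For{each of $N/k$ rounds}
\State Prepare $r$ counters in $|w\rangle^{\otimes r}$. The state $|j_1,\dots,j_r\rangle$ encodes $\varphi_a=2\pi j_a/M$.
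\For{$t=1$ \textbf{to} $k$}
\State Controlled on the counters, prepare a probe in the state $\psi_\varphi$.
\State Apply $\Lambda_p$. Controlled on the counters, apply $R_\varphi$. Discard the probe.
\EndFor
\State Measure each counter $a$ in the Fourier basis, obtaining an integer $y_a$ with $|y_a|<M/2$.
\EndFor
\State \Return the sum of the vectors $y$ over all rounds, divided by $N$.
\end{algorithmic}
\end{algorithm}

The ancilla has dimension $dM^r$. If each used probe is set aside in a fresh register, the algorithm is an IOMS protocol with $k$ concatenations.

\begin{lemma}\label{lm:hist}
Fix any sequence of $k$ labels for one round of Algorithm~\ref{alg:count}, and let $n_a$ be the number of occurrences of $a$. Then
\begin{equation}
\EE(y_a-n_a)^2\le\frac{441}{\eta^2},\qquad|\EE(y_a-n_a)|\le\frac{784}{\eta^2M}.
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:code}, a use with label $a$ multiplies $|j_1,\dots,j_r\rangle$ by $e^{2\pi ij_a/M}$. At the end of the round, counter $a$ is in the state $\sum_jw_je^{2\pi ijn_a/M}|j\rangle$. Thus $y_a\equiv n_a+\xi\pmod M$, where $|\xi|<M/2$ and the law of $\xi$ is the squared modulus of the Fourier transform of $w$. Since $w$ is real, $\EE\xi=0$. By Parseval's identity, with indices taken modulo $M$,
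\begin{equation}
\frac{16}{M^2}\,\EE\xi^2\le\EE\big|e^{2\pi i\xi/M}-1\big|^2=\sum_j|w_{j+1}-w_j|^2\le\frac{\pi^2}{2J^2}.
\end{equation}
As $J\ge\eta M/(4\pi)$, we get $\EE\xi^2\le\pi^4/(2\eta^2)\le49/\eta^2$.

We have $y_a-n_a=\xi$ unless $n_a+\xi>M/2$. In that case $\xi>M/4$, because $n_a\le M/4$, and $y_a-n_a=\xi-M$ has modulus at most $3\xi$. Therefore $\EE(y_a-n_a)^2\le9\,\EE\xi^2$ and $|\EE(y_a-n_a)|\le M\Pr(\xi>M/4)\le16\,\EE\xi^2/M$.
\end{proof}

The counting error does not grow with $k$, whereas the counts themselves fluctuate on the scale $\sqrt k$. This gives our first theorem.

\begin{theorem}\label{th:count}
If $U$ has independent products, then for every $p$ and every divisor $k$ of $N$, Algorithm~\ref{alg:count} achieves
\begin{equation}\label{eq:risk}
\EE\|\hat p-p\|^2\le\frac1N\Big(\sqrt{1-\|p\|^2}+\frac{21}{\eta}\sqrt{\frac rk}\,\Big)^2+\frac1{N^2}.
\end{equation}
Consequently $\kappa_\infty(U)=1-1/r$.
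\end{theorem}

\begin{proof}
In each round, $n$ is multinomial with mean $kp$ and $\EE\|n-kp\|^2=k(1-\|p\|^2)$. Lemma~\ref{lm:hist} and the triangle inequality give
\begin{equation}
\big(\EE\|y-kp\|^2\big)^{1/2}\le\sqrt{k(1-\|p\|^2)}+\frac{21\sqrt r}\eta,\qquad\|\EE y-kp\|\le\frac{784\sqrt r}{\eta^2M}\le\frac1N .
\end{equation}
The rounds are independent, so $\EE\|\hat p-p\|^2\le\EE\|y-kp\|^2/(Nk)+\|\EE y-kp\|^2/k^2$. This proves Eq.~\ref{eq:risk}. Taking $k=N$ and using $\|p\|^2\ge1/r$ gives $\kappa_\infty\le1-1/r$. The reverse inequality is Eq.~\ref{eq:classical}.
\end{proof}

The choice of unitaries enters only through $\eta$, which controls how much concatenation is needed to approach the classical rate. The convergence is not uniform in $U$.

\subsection{Learning Generic Mixed Unitary Channels}

We show that almost every family with $r\le d$ has independent products, and that no protocol attains the classical rate for almost any family with $r>d$. By Eqs.~\ref{eq:square} and~\ref{eq:C}, the second question leads to the linear system
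\begin{equation}\label{eq:system}
G_{ab}(C_c)=(\delta_{ca}-\delta_{cb})\,G_{ab}(\rho)\qquad\text{for all $c$ and all $a\ne b$},
\end{equation}
whose unknowns are a matrix $\rho$ and traceless matrices $C_c$. Both questions reduce to full-rank conditions, so it is enough to check them on one example.

\begin{lemma}\label{lm:simplex}
Let $d\ge3$, and let $x_1,\dots,x_{d+1}\in\mathbb R^d$ be unit vectors forming a regular simplex centered at the origin. Put $P_a=|x_a\rangle\langle x_a|$ and $U_a=\Id+(i-1)P_a$. Then:
\begin{enumerate}
\item[(a)] the products $U_a^\dagger U_b$, $a\ne b$, span all $d\times d$ matrices;
\item[(b)] $(U_1,\dots,U_d)$ has independent products;
\item[(c)] for $(U_1,\dots,U_{d+1})$, the system in Eq.~\ref{eq:system} has only the zero solution.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\langle x_a|x_b\rangle=-1/d$ for $a\ne b$, and $\sum_aP_a=\frac{d+1}d\Id$. Hence $\sum_aU_a=\mu\Id$ with $\mu=\frac{d+1}d(d-1+i)$. For $a\ne b$,
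\begin{equation}\label{eq:product}
U_a^\dagger U_b=\Id-(1+i)P_a-(1-i)P_b-\frac2d|x_a\rangle\langle x_b| .
\end{equation}
For each $a$,
\begin{equation}\label{eq:row}
\sum_{b:\,b\ne a}U_a^\dagger U_b=\mu U_a^\dagger-\Id=(\mu-1)\Id+\alpha P_a,\qquad\alpha=-\frac{d+1}d\,(d-2+di).
\end{equation}
Since $d\ge3$, the number $\alpha$ is neither real nor purely imaginary, so $\alpha^2\ne\bar\alpha^2$.

(a) The sum of all the products is $(|\mu|^2-d-1)\Id$. It is nonzero because $|\mu|^2>(d-1)^2\ge d+1$. So the span contains $\Id$. By Eq.~\ref{eq:row} it contains every $P_a$, and by Eq.~\ref{eq:product} it contains every $|x_a\rangle\langle x_b|$. These matrices span everything.

(b) If $X$ is traceless, Eq.~\ref{eq:row} and its adjoint show that the array $H_{ab}=G_{ab}(X)$, $a\ne b$, satisfies
\begin{equation}\label{eq:relations}
\bar\alpha\sum_{b:\,b\ne a}H_{ab}-\alpha\sum_{b:\,b\ne a}H_{ba}=0,\qquad a=1,\dots,d+1 .
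\end{equation}
In a linear combination of these equations with weights $t_a$, the coefficient of $H_{ab}$ is $h_{ab}=\bar\alpha t_a-\alpha t_b$. Because $\alpha^2\ne\bar\alpha^2$,
\begin{equation}\label{eq:vanish}
h_{a,d+1}=h_{d+1,a}=0\ \text{ for all }a\le d\quad\Longrightarrow\quad t=0 .
\end{equation}
In particular the $d+1$ equations are independent, and their solution space has dimension $d(d+1)-(d+1)=d^2-1$. By (a), the map $X\mapsto H$ is injective. It therefore maps the traceless matrices onto this solution space.

Suppose that $\sum_{a\ne b\le d}h_{ab}U_a^\dagger U_b$, with both indices at most $d$, equals $z\Id$. Extend $h$ by zeros to the index $d+1$. Then $\sum_{a\ne b}h_{ab}H_{ab}=0$ on the whole solution space, so $h$ is a linear combination of the equations in Eq.~\ref{eq:relations}. By Eq.~\ref{eq:vanish}, $h=0$, and then $z=0$.

(c) Given a solution, apply Eq.~\ref{eq:relations} to $X=C_c$ at an index $a\ne c$. This gives $\bar\alpha G_{ac}(\rho)+\alpha G_{ca}(\rho)=0$. The same equation holds with $a$ and $c$ exchanged. Since $\alpha^2\ne\bar\alpha^2$, we get $G_{ac}(\rho)=0$ for all $a\ne c$. By (a), $\rho=0$, and then $C_c=0$ for every $c$.
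\end{proof}

\begin{theorem}\label{th:threshold}
Let $d\ge3$ and $r\ge2$.
\begin{enumerate}
\item[(i)] If $r\le d$, then $\kappa_\infty(U)=1-1/r$ for almost every $U$.
\item[(ii)] If $r\ge d+1$, then $\kappa_\infty(U)>1-1/r$ for almost every $U$.
\item[(iii)] If $r\ge d+2$, then for every $B$ there is a nonempty open set of families with $\kappa_\infty(U)\ge B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a linear map whose matrix entries are real-analytic functions on the connected manifold $\mathrm U(d)^r$. If it is injective at one point, then it is injective almost everywhere, since the zero set of a nonzero analytic minor has measure zero.

(i) By Lemma~\ref{lm:simplex}(b), some family of $r$ unitaries has independent products. Hence almost every family does, and Theorem~\ref{th:count} applies.

(ii) By Lemma~\ref{lm:simplex}(c), for almost every $U$ the system in Eq.~\ref{eq:system}, restricted to the first $d+1$ unitaries, has only the zero solution. So there is a constant $K=K(U)$ such that, for all $\rho$ and all traceless $C_c$,
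\begin{equation}\label{eq:stable}
|\Tr\rho|\le K\max_{\substack{a,b,c\le d+1\\a\ne b}}\big|G_{ab}(C_c)-(\delta_{ca}-\delta_{cb})G_{ab}(\rho)\big| .
\end{equation}
Fix a unit vector $\psi$ with any ancilla dimension, and let $\rho$ be its reduced state. For each direction $v_c=e_c-u$, choose any Hermitian $L^{(c)}$, with associated $\Delta^{(c)}_a$, $\ell^{(c)}$, $\Gamma^{(c)}$ and $C^{(c)}$. Put
\begin{equation}
\zeta=\max_{a,c}\big\|\Delta_a^{(c)}-(r\delta_{ca}-1)\psi\big\| .
\end{equation}
By Eq.~\ref{eq:C}, $|G_{ab}(C^{(c)})-r(\delta_{ca}-\delta_{cb})G_{ab}(\rho)|\le2\zeta$. Applying Eq.~\ref{eq:stable} with $C_c=C^{(c)}/r$ gives $\zeta\ge r/(2K)$. By Eq.~\ref{eq:square},
\begin{equation}
\sum_{c=1}^r\big(2v_c\cdot\ell^{(c)}-\Gamma^{(c)}\big)\le r(r-1)-\frac{\zeta^2}r\le r(r-1)-\frac r{4K^2}.
\end{equation}
This holds for all choices of $\psi$ and $L^{(c)}$. Hence $\gamma<r(r-1)$, and the second inequality in Eq.~\ref{eq:classical} is strict.

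(iii) By Lemma~\ref{lm:simplex}(a) and continuity, there are a constant $K$ and an open neighborhood of the simplex family on which $\|X\|_1\le K\max_{a\ne b}|G_{ab}(X)|$ for all $X$. Consider the families whose first $d+1$ members lie in this neighborhood and which satisfy $\|U_r-U_1\|<\delta$. Since $r\ge d+2$, they form a nonempty open set for each $\delta>0$. For these families, Eq.~\ref{eq:twin} gives $\|C\|_1\le2K\sqrt{r\Gamma}$, and then
\begin{equation}
|\ell_1-\ell_r|\le2(K+1)\,\delta\sqrt{r\Gamma}.
\end{equation}
By Eq.~\ref{eq:single}, $\kappa_\infty\ge1/(2(K+1)^2r\delta^2)$, which exceeds $B$ when $\delta$ is small.
\end{proof}

\subsection{The Ancilla Dimension}

We now ask how large an ancilla keeps $\kappa_D/\kappa_\infty$ bounded over all families of rank $r$. Both protocols in this section reduce to the following Ramsey experiment.

\begin{lemma}\label{lm:ramsey}
Suppose that each use of the channel lets the learner multiply the $|1\rangle\langle0|$ entry of a retained qubit by an unknown $z\in\CC$ with $1-\tau\le|z|\le1$, where $\tau\in(0,1/2]$ is known. Then $N$ uses give an estimate with $\EE|\hat z-z|^2\le(1024\,\tau+o(1))/N$ as $N\to\infty$, uniformly in $z$.
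\end{lemma}

\begin{proof}
Let $k=\lfloor1/\tau\rfloor$. Then $k\ge2$, $k\ge1/(2\tau)$ and $|z|^k\ge1/4$. After $j$ steps starting from $|+\rangle$, the Pauli observables $X$ and $Y$ have means $\operatorname{Re}z^j$ and $\operatorname{Im}z^j$. Spend half of the uses on $j=1$ and half on $j=k$, divided equally between $X$ and $Y$. We obtain empirical means $A$ for $z$ and $B$ for $z^k$, with $\EE|B-z^k|^2\le2/\lfloor N/(4k)\rfloor$. Let $\hat z$ be a $k$-th root of $B$ nearest to $A$.

By Hoeffding's inequality, the bounds $|A-z|\le1/(10k)$ and $|B/z^k-1|\le1/10$ fail with probability exponentially small in $N$, uniformly in $z$. Since $|\hat z|\le\sqrt2$, this event contributes $o(1/N)$. When both bounds hold, the root $z'=z(B/z^k)^{1/k}$, defined by the principal branch, satisfies
\begin{equation}
|z'-z|\le\frac2k\,|B/z^k-1|\le\min\Big\{\frac8k|B-z^k|,\ \frac1{5k}\Big\}.
\end{equation}
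Distinct roots are at least $4|z'|/k\ge1/k$ apart, and $|A-z'|\le0.3/k$. Hence $\hat z=z'$. It follows that $\EE|\hat z-z|^2\le(512/k+o(1))/N$.
\end{proof}

The next proof adapts the perturbation code of Zhou and Jiang~\cite{zj}, whose ancilla has dimension $2d$. We combine it with the standard rank reduction for semidefinite constraints~\cite{pataki}.

\begin{theorem}\label{th:enough}
Every family of $r$ unitaries, in every dimension, satisfies $\kappa_{2r}(U)\le1024\,r^3\,\kappa_\infty(U)$.
\end{theorem}

\begin{proof}
We may assume that $\kappa=\kappa_\infty(U)$ is finite.

\emph{Step 1: every Gram matrix is attained with ancilla dimension $r$.} Among the states with a given $G(\rho)$, take one of least rank. If its rank exceeded $r$, the Hermitian matrices on its support would have real dimension greater than $r^2$. Some nonzero one, $H$, would then satisfy $G(H)=0$, and in particular $\Tr H=0$. For a suitable real $t$, the matrix $\rho+tH$ would be a state of smaller rank with the same Gram matrix, a contradiction.

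\emph{Step 2: choice of observables.} Let $\mathcal K\subset T$ be the set of vectors $\ell$ that arise from pairs $(\psi,L)$ with $\Gamma\le1$ and any finite ancilla. It is symmetric. It is also convex, as one sees by taking a direct sum of the ancilla spaces and the pair $(\sqrt t\,\psi\oplus\sqrt{1-t}\,\psi',\,L\oplus L')$. By Eq.~\ref{eq:single} and scaling of $L$, every unit vector $v\in T$ has $\sup_{\ell\in\mathcal K}v\cdot\ell\ge\kappa^{-1/2}$. Hence $\mathcal K$ contains the open ball of radius $\kappa^{-1/2}$ in $T$. Since $\|e_c-u\|<1$, for each $c$ there is a pair $(\psi,L)$ with
\begin{equation}
\ell=e_c-u,\qquad\|\Delta_a\|^2\le r\Gamma\le r\kappa\quad\text{for all }a .
\end{equation}

\emph{Step 3: the protocol.} Fix $c$ and a small $s>0$. Put $\psi_0=e^{is\bar L}\psi$ and $\psi_1=\psi$. We may assume that their ancilla has dimension at least $r$. By Step 1, there are unit vectors $\psi'_0,\psi'_1\in\CC^d\otimes\CC^r$ and isometries $V_0,V_1$ with $V_jU_a\psi'_j=U_a\psi_j$ for all $a$.

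Controlled on the value $j$ of one additional qubit, prepare $\psi'_j$. Apply the channel. Then apply $V_0$ if $j=0$ and $e^{isL}V_1$ if $j=1$, and discard everything except the qubit. The operations between two uses form a channel on $\CC^d\otimes\CC^{2r}$, as required. The $|1\rangle\langle0|$ entry of the qubit is multiplied by $z=\sum_ap_az_a$, where $z_a=\langle e^{is\bar L}\psi|e^{isL_a}\psi\rangle$. As $s\to0$,
\begin{equation}
\operatorname{Im}z_a=s\ell_a+O(s^2),\qquad
1-\operatorname{Re}z_a=\tfrac12\big\|e^{isL_a}\psi-e^{is\bar L}\psi\big\|^2=\tfrac12s^2\|\Delta_a\|^2+O(s^3).
\end{equation}
For small $s$, Lemma~\ref{lm:ramsey} therefore applies for all $p$ with $\tau=s^2r\kappa$. With $\lfloor N/r\rfloor$ uses, it estimates $f_c=s^{-1}\operatorname{Im}z+1/r$ with mean-square error at most $(1024\,r^2\kappa+o(1))/N$.

Do this for every $c$. The vector $f$ equals $A_sp$ for a known matrix $A_s=\Id+O(s)$. The estimate $\hat p=A_s^{-1}\hat f$ gives $\kappa_{2r}\le1024\,r^3\kappa\,\|A_s^{-1}\|^2$. Let $s\to0$.
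\end{proof}

Finally, we show that the dimension $2r$ cannot be reduced by more than a factor of four. In our example two unitaries nearly coincide. Their difference can be accumulated only if the other unitaries are corrected, and this requires a large ancilla.

\begin{theorem}\label{th:needed}
Let $r=2q\ge4$, and let $d\ge r$ be a multiple of $q$. There is $b_r>0$, depending only on $r$, such that for every $\delta\in(0,1]$ some family of $r$ unitaries on $\CC^d$ satisfies
\begin{equation}
\kappa_{q}(U)\le6200,\qquad\kappa_D(U)\ge\frac{b_r}{\delta^2}\quad\text{for all }D<q .
\end{equation}
\end{theorem}

\begin{proof}
Write $\CC^d=\CC^{d/q}\otimes\CC^q$, and let $\Pi=|0\rangle\langle0|$ on the first factor. For $h=(j,k)\in\mathbb Z_q^2$, let $W_h=X^jZ^k$, where $X$ and $Z$ are the shift and clock matrices on $\CC^q$. Let $S\subset\mathbb Z_q^2$ consist of the $2q-1$ points of the form $(j,0)$ or $(0,k)$. Choose angles $\theta_a$, $a\in S$, with $\theta_0=0$, such that the numbers $e^{i(\theta_b-\theta_a)}$ are distinct for distinct ordered pairs with $a\ne b$. A generic choice works. Let $\nu>0$ be the least distance between two of these numbers. The family is
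\begin{equation}
U_a=e^{i\theta_a\Pi}\otimes W_a\quad(a\in S),\qquad U_*=e^{i\delta\Pi}\otimes\Id .
\end{equation}

\emph{Upper bound.} Before each use, maximally entangle $\CC^q$ with the ancilla. After the use, measure this pair in the generalized Bell basis. The outcome is the label, except that $*$ is reported as $0$. The outcome frequencies in $N/2$ uses estimate $p_0+p_*$ and the other $p_a$ with total mean-square error at most $(2+o(1))/N$.

In the remaining uses, retain the qubit spanned by $|0\rangle,|1\rangle$ in the first factor, and apply $e^{-i\theta_a\Pi}$ after outcome $a$. Each use multiplies its $|1\rangle\langle0|$ entry by $z=1-p_*+p_*e^{-i\delta}$. Lemma~\ref{lm:ramsey} applies with $\tau=\delta^2/2$. Since $\sin^2\delta\ge\delta^2/2$, it estimates $p_*=-\operatorname{Im}z/\sin\delta$ with mean-square error at most $(2048+o(1))/N$. Recovering $p_0$ by subtraction gives $\kappa_q\le2\cdot2+3\cdot2048\le6200$.

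\emph{Lower bound.} Let $D<q$, fix $\psi$ and $L$, and take $C$ from Lemma~\ref{lm:C}. Let $C_1$ and $C_2$ be the partial traces of $(\Pi\otimes\Id)C$ and $((\Id-\Pi)\otimes\Id)C$ over $\CC^{d/q}$. For $a,b\in S$, the product $W_a^\dagger W_b$ equals $W_{b-a}$ up to a phase. So Eq.~\ref{eq:twin} gives
\begin{equation}
\big|e^{i(\theta_b-\theta_a)}\Tr(C_1W_{b-a})+\Tr(C_2W_{b-a})\big|\le2\sqrt{r\Gamma}.
\end{equation}
Every nonzero $h=(j,k)$ is a difference of points of $S$ in two distinct ways, namely $(j,0)-(0,-k)$ and $(0,k)-(-j,0)$. Subtracting the two corresponding expressions gives $|\Tr(C_1W_h)|\le4\sqrt{r\Gamma}/\nu$. From the expansion $C_1=q^{-1}\sum_h\Tr(C_1W_h)W_h^\dagger$, we obtain
\begin{equation}\label{eq:scalar}
\Big\|C_1-\frac{\Tr C_1}q\,\Id\Big\|\le\frac{4q\sqrt{r\Gamma}}\nu .
\end{equation}

Now we use the size of the ancilla. The component of $\psi$ along $|0\rangle$ in the first factor lies in $\CC^q\otimes\CC^D$, so its Schmidt rank is less than $q$. There is therefore a unit vector $\chi\in\CC^q$ with $(\langle0|\otimes\langle\chi|\otimes\Id)\psi=0$. By the definition of $C$, we have $\langle\chi|C_1|\chi\rangle=0$. Together with Eq.~\ref{eq:scalar}, this gives $|\Tr C_1|\le r^2\sqrt{r\Gamma}/\nu$.

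Apply Eq.~\ref{eq:twin} with $E=U_0^\dagger U_*-\Id=(e^{i\delta}-1)\,\Pi\otimes\Id$. We get
\begin{equation}
|\ell_0-\ell_*|\le\delta\,(r^2/\nu+2)\sqrt{r\Gamma}.
\end{equation}
By Eq.~\ref{eq:single}, the claim holds with $b_r=2/\big(r(r^2/\nu+2)^2\big)$.
\end{proof}

\section{Conclusions}

For generic unitaries in dimension $d\ge3$, with unrestricted ancilla and concatenation, hiding the labels has no effect on the leading term of the sample complexity exactly when $r\le d$. Within this range, the distinguishability of the unitaries matters only for how soon the asymptotic rate is reached. For worst-case families, the ancilla dimension needed for a bounded overhead is of order $r$, and a large system dimension does not replace it.

\textit{Practical directions.} Weak coherent errors lie close to the identity, where identifying a single error is nearly impossible. Theorem~\ref{th:count} shows that their weights can still be learned at the classical rate when the products are independent. The protocol assumes exact knowledge of the unitaries and noiseless controls, and we have not bounded its gate complexity. Its behavior under imperfect controls remains to be studied.

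\textit{Theoretical directions.} We do not know whether $\kappa_\infty$ is essentially bounded when $r=d+1$, and Theorem~\ref{th:threshold} does not cover $d=2$. It is also open to find the exact worst-case ancilla dimension between $r/2$ and $2r$, and the best possible overhead in Theorem~\ref{th:enough}.

\begin{thebibliography}{99}

\bibitem{tu}
Y.~Tu and L.~Jiang.
Quantum advantage in learning mixed unitary channels.
arXiv:2511.13683 (2025).

\bibitem{chen}
S.~Chen, S.~Zhou, A.~Seif, and L.~Jiang.
Quantum advantages for Pauli channel estimation.
\emph{Physical Review A} \textbf{105}, 032435 (2022).

\bibitem{kwon}
H.~Kwon, S.~H.~Lie, and L.~Jiang.
Universal sample complexity bounds in quantum learning theory via Fisher information matrix.
arXiv:2602.21510 (2026).

\bibitem{matsumoto}
K.~Matsumoto.
On metric of quantum channel spaces.
arXiv:1006.0300 (2010).

\bibitem{dkg}
R.~Demkowicz-Dobrza\'nski, J.~Ko\l ody\'nski, and M.~Gu\c t\u a.
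The elusive Heisenberg limit in quantum-enhanced metrology.
\emph{Nature Communications} \textbf{3}, 1063 (2012).

\bibitem{zj}
S.~Zhou and L.~Jiang.
Asymptotic theory of quantum channel estimation.
\emph{PRX Quantum} \textbf{2}, 010343 (2021).

\bibitem{albarelli}
F.~Albarelli and R.~Demkowicz-Dobrza\'nski.
Probe incompatibility in multiparameter noisy quantum metrology.
\emph{Physical Review X} \textbf{12}, 011039 (2022).

\bibitem{hayashi}
M.~Hayashi and Y.~Ouyang.
Multiparameter quantum metrology for general and adaptive strategies.
arXiv:2611.01027 (2026).

\bibitem{tanggara}
A.~Tanggara, L.~O.~Conlon, A.~V.~Gorshkov, and K.~Bharti.
Optimal noisy sequential multiparameter quantum sensing.
arXiv:2609.30398 (2026).

\bibitem{girard}
M.~Girard, D.~Leung, J.~Levick, C.-K.~Li, V.~Paulsen, Y.~T.~Poon, and J.~Watrous.
On the mixed-unitary rank of quantum channels.
arXiv:2003.14405 (2020).

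\bibitem{naikoo}
J.~Naikoo.
Entanglement depth and ancilla efficiency in quantum channel estimation.
arXiv:2608.11042 (2026).

\bibitem{zhou}
S.~Zhou.
Limits of noisy quantum metrology with restricted quantum controls.
arXiv:2402.18765 (2024).

\bibitem{kw}
V.~Katariya and M.~M.~Wilde.
Geometric distinguishability measures limit quantum channel estimation and discrimination.
\emph{Quantum Information Processing} \textbf{20}, 78 (2021).

\bibitem{gill}
R.~D.~Gill and B.~Y.~Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli} \textbf{1}, 59--79 (1995).

\bibitem{buzek}
V.~Bu\v zek, R.~Derka, and S.~Massar.
Optimal quantum clocks.
\emph{Physical Review Letters} \textbf{82}, 2207 (1999).

\bibitem{pataki}
G.~Pataki.
On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues.
\emph{Mathematics of Operations Research} \textbf{23}, 339--358 (1998).

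\end{thebibliography}
\end{document}
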